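# A DILATION PROOF OF THE GHOSH–AUER THEOREM ON SIMULTANEOUS ESTIMATION IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## Summary

Ghosh and Auer constructed estimators of the natural parameters of independent absolutely continuous exponential families which improve on a standard estimator for a class of weighted squared error losses. Their theorem assumes a growth condition, a restriction on the weights and the usual regularity conditions. We deduce it from one inequality, which describes the effect of a dilation on the shrinkage factor. Their theorem for discrete families follows from the same inequality by concavity.

*AMS subject classification:* 62C15, 62F10.

*Key words and phrases:* Exponential family, weighted quadratic loss, differential inequality, difference inequality, dilation.

## 1. Introduction

A normal vector with identity covariance matrix is inadmissible as an estimator of its mean $\theta$ in dimension $p\ge3$ (Stein [15], James and Stein [10]). Brown [3] and Shinozaki [14] looked for a single estimator which does better under each of the losses

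$$L_d(\theta,u)=\sum_{i=1}^p d_i(\theta_i-u_i)^2,\qquad d\in\mathcal D\subset(0,\infty)^p. \tag{1.1}$$

Ghosh and Auer [6] treated this problem for exponential families. Following Stein [16], Hudson [8], Berger [2] and Ghosh and Parsian [7], they reduced it to a differential inequality. They verified their solution by calculating its partial derivatives and estimating the resulting terms, and made a second calculation for discrete families. Das Gupta [5] found other solutions of such inequalities. For normal means, Tan [17] treats general quadratic losses, and Maruyama [12] treats $\ell_p$ norms, again by explicit differentiation.

Section 2 proves the main result of [6], its Theorem 1, without calculating any derivative of the shrinkage factor. This factor has the form $\tau(S)/S$ with $\tau$ nondecreasing. A dilation of the coordinates cannot lower the numerator, and it raises the denominator no faster than its fastest growing term. Condition (ii) of the theorem implies that volume grows faster still, and this gives the differential inequality. The section ends with a complement, not needed for the theorem, which weakens the regularity conditions.

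In Section 3 we obtain Theorem 2 of [6], on discrete families, by comparing a chord with a tangent.

The estimators, the two risk identities and the bound on the quadratic term are those of the earlier papers; we derive the identities for completeness. Differentiation along dilations goes back to Euler's theorem on homogeneous functions. Ruzhansky and Suragan [13] use it for Hardy inequalities with arbitrary homogeneous quasi-norms, and Ley and Swan [11] obtain Stein identities by differentiating in a scale parameter. Our contribution is to let the loss determine the rates of the dilation. Its effect on $\tau(S)/S$ then replaces both the calculation (2.8)–(2.10) and the calculation (3.8)–(3.11) of [6].

## 2. The absolutely continuous case

Suppose that $X_1,\dots,X_p$ are independent, and that $X_i$ has the density

$$f_i(x_i)=\pi_i(\theta_i)\rho_i(x_i)\exp(-\theta_ir_i(x_i))$$

on an open interval $I_i$. Here $\rho_i>0$, and $r_i$ is monotone and locally absolutely continuous. Let $\delta_i^0(X_i)$ be the given estimator of $\theta_i$; in [6] it is a multiple of the minimum variance unbiased estimator. With $s_i$ an indefinite integral of $\delta_i^0r_i'$, put

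$$\nu_i=e^{s_i}/\rho_i,\qquad q_i=r_i'\nu_i,\qquad w_i=q_i^2,\qquad k_i=\nu_if_i=\pi_ie^{s_i-\theta_ir_i}.$$

Then

$$dk_i/dx_i=(\delta_i^0-\theta_i)q_if_i. \tag{2.1}$$

We compare $\delta^0$ with $\delta_i=\delta_i^0-q_i\phi_i(X)$. The regularity conditions of [6], required for all $i$ and $\theta$, are as follows.

- (CI) $E_\theta[q_i^2\phi_i^2]<\infty$.
- (CII) $\phi_i$ is locally absolutely continuous in $x_i$, for almost all values of the other coordinates.
- (CIII) $\phi_ik_i\to0$ as $x_i$ tends to either end of $I_i$.
- (CIV) $E_\theta|\nu_i\,\partial\phi_i/\partial x_i|<\infty$.
- (CV) $R(\theta,\delta^0)<\infty$.

Under these conditions, (2.1) and an integration by parts give $E_\theta[(\delta_i^0-\theta_i)q_i\phi_i]=-E_\theta[\nu_i\,\partial\phi_i/\partial x_i]$. Expanding the squares in (1.1) yields the identity of Berger [2],

$$R(\theta,\delta)-R(\theta,\delta^0)=E_\theta\Delta(X),\qquad \Delta=2\sum_i d_i\nu_i\frac{\partial\phi_i}{\partial x_i}+\sum_i d_iw_i\phi_i^2. \tag{2.2}$$

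**THEOREM 1.** *Let $1/\nu_i$ be locally integrable, with indefinite integral $g_i$. Write $y_i=g_i(x_i)$ and $S=b_0+\sum_i b_i|y_i|^\beta$, where $b_0\ge0$ and $\beta,b_1,\dots,b_p>0$. Suppose that positive constants $K,a_1,\dots,a_p$ and a function $\tau$ on $(0,\infty)$ satisfy*

(i) $\sum_i w_i(x_i)y_i^2\le KS$ *for all $x$;*

(ii) $\displaystyle a_0=\inf_{d\in\mathcal D}\frac{\sum_i d_ia_i-\beta\max_i d_ia_i}{\max_i d_ia_i^2}>0$;

(iii) $\tau$ *is nondecreasing;*

(iv) $0<\tau<2a_0/K$.

*Set $\phi_i=-a_iy_i\tau(S)/S$. Then, for every $d\in\mathcal D$,*

(a) *$\Delta(x)<0$ at each $x$ where $S>0$, $\tau'(S)$ exists and $g_i'(x_i)=1/\nu_i(x_i)$ for all $i$;*

(b) *under* (CI)–(CV), *$R(\theta,\delta)<R(\theta,\delta^0)$ for all $\theta$.*

*Remark 1.* Theorem 1 of [6] is the case $b_0=0$, $b_1=\dots=b_p=1$. The additional constants will be used in Section 3. In [6], (CII) is worded for $\delta_i$; we impose it on $\phi_i$, the function which is differentiated. Proposition 1 below shows that neither version is needed.

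*Remark 2.* Part (a) covers almost every $x$. Indeed, $g_i'=1/\nu_i>0$ almost everywhere, so $g_i(X_i)$ and $S$ have densities, and a monotone function is differentiable almost everywhere.

**PROOF OF THEOREM 1.** Fix $d\in\mathcal D$ and put

$$\lambda_i=d_ia_i,\qquad \gamma=\sum_i\lambda_i-\beta\max_i\lambda_i,\qquad A=\max_i d_ia_i^2,$$

so that $\gamma\ge a_0A$ by (ii). Regard $F=\tau(S)/S$ as a function of $y$, and write $\partial_i=\partial/\partial y_i=\nu_i\,\partial/\partial x_i$.

For $t\ge0$, the dilation $T_ty=(e^{\lambda_1t}y_1,\dots,e^{\lambda_pt}y_p)$ multiplies $S$ by a factor between $1$ and $e^{\beta t\max\lambda_i}$. By (iii) it does not lower $\tau(S)$. Hence

$$e^{t\sum\lambda_i}F(T_ty)\ \ge\ e^{\gamma t}F(y). \tag{2.3}$$

The two sides agree at $t=0$, so their derivatives there satisfy

$$\sum_i\lambda_i\,\partial_i(y_iF)\ \ge\ \gamma F.$$

(A coordinate $y_i=0$ does not move and has $\partial_i(y_iF)=F$, so the chain rule is needed only in the nonzero coordinates.) Since $\phi_i=-a_iy_iF$, it follows from (i) and (iv) that

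$$\Delta=-2\sum_i\lambda_i\,\partial_i(y_iF)+F^2\sum_i d_ia_i^2w_iy_i^2\ \le\ -AF\,\bigl(2a_0-K\tau(S)\bigr)<0. \tag{2.4}$$

This proves (a), and (b) follows from (2.2). ∎

The proof of (a) does not use the particular form of $\nu_i>0$ and $w_i\ge0$. It therefore also covers the differential inequality (2.15) of [6], which arises in estimating the mean vector in Hudson's subfamily.

*Example 1.* For $X_i\sim N(\theta_i,1)$ and $\delta^0=X$, we have $\nu_i=w_i=1$, $q_i=-1$ and $y_i=x_i$. Condition (i) holds with $S=\sum x_i^2$, $\beta=2$ and $K=1$. The estimator is $\delta_i=(1-a_i\tau(S)/S)X_i$, as in Shinozaki [14]. When $p\geq3$ and all $a_i$ and $d_i$ equal $1$, it is the estimator of Baranchik [1].

*Example 2.* Let $X_i$ be gamma with known shape $\alpha_i>2$ and rate $\theta_i$, and take $\delta_i^0=(\alpha_i-2)/X_i$. Here $\nu_i=q_i=1/x_i$ and $y_i=x_i^2/2$. Condition (i) holds with $S=\sum y_i$, $\beta=1$ and $K=1/2$. The estimator is

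$$\delta_i=\frac{\alpha_i-2}{X_i}+\frac{a_i\tau(S)X_i}{\sum_jX_j^2}.$$

We close the section with the complement announced in the Introduction. Integrating (2.3), instead of differentiating it, removes (CI), (CII) and (CIV), and allows $\tau$ to jump. For normal means with equal weights, it is known from [1] that $\tau$ need not be smooth.

**PROPOSITION 1.** *In the setting of Theorem 1, assume* (i)–(iv) *and* (CV). *Assume also that, for all $i$ and $\theta$, $k_i\to0$ at each end of $I_i$ where $g_i$ has a finite nonzero limit. Then $R(\theta,\delta)<R(\theta,\delta^0)$ for all $\theta$ and all $d\in\mathcal D$.*

*Remark 3.* This boundary condition follows from (CIII), because $|\phi_i|$ stays away from zero near such an end. In Examples 1 and 2 there is no such end and (CV) holds, so (ii)–(iv) suffice for domination.

**PROOF.** Regard $k_i$ as a function of $y_i$, equal to zero outside $g_i(I_i)$. It is the density of $g_i(X_i)$, and (2.1) becomes $k_i'=(\delta_i^0-\theta_i)q_ik_i$.

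On a compact $y_i$-interval not containing $0$, $q_i$ is bounded by (i), so $k_i'$ is integrable by (CV). With the boundary condition, this makes $k_i$ absolutely continuous on every such interval. Put $k=\prod k_i$ and $Dk=\sum\lambda_iy_i\partial_ik$. For $y$ with no zero coordinate,

$$k(T_ty)-k(y)=\int_0^t(Dk)(T_zy)\,dz. \tag{2.5}$$

Let $F_\varepsilon$ and $\delta^\varepsilon$ be obtained by replacing $\tau(S)$ with $\tau(S)1\{S>\varepsilon\}$. Inequality (2.3) remains true for $F_\varepsilon$. Both $F_\varepsilon$ and, by (i), $q_iy_iF_\varepsilon$ are bounded. Hence $F_\varepsilon Dk$ is integrable by (CV), and expanding the squares gives

$$R(\theta,\delta^\varepsilon)-R(\theta,\delta^0)\le2\int F_\varepsilon Dk\,dy+AK\,E_\theta[\tau(S)F_\varepsilon]. \tag{2.6}$$

Put $G_t(y)=e^{-t\sum\lambda_i}F_\varepsilon(T_{-t}y)$, so that $0\le G_t\le e^{-\gamma t}F_\varepsilon$ by (2.3). Multiply (2.5) by $F_\varepsilon(y)$, integrate, and change variables. Since $T_t$ has Jacobian $e^{t\sum\lambda_i}$,

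$$\int_0^t\!\!\int G_z\,Dk\,dy\,dz=\int(G_t-F_\varepsilon)k\,dy\le(e^{-\gamma t}-1)E_\theta F_\varepsilon.$$

The bound $G_z\le F_\varepsilon$ justifies the use of Fubini's theorem. Moreover, $G_z\to F_\varepsilon$ almost everywhere as $z\downarrow0$, because $\tau$ has only countably many jumps. Dividing by $t$ and letting $t\downarrow0$, we get $\int F_\varepsilon Dk\,dy\le-\gamma E_\theta F_\varepsilon$ by dominated convergence. Now (2.6) gives

$$R(\theta,\delta^\varepsilon)\le R(\theta,\delta^0)-A\,E_\theta\bigl[F_\varepsilon\,(2a_0-K\tau(S))\bigr].$$

The last expectation is positive for small $\varepsilon$ and does not decrease as $\varepsilon\downarrow0$. Fatou's lemma, applied to the left side, completes the proof. ∎

## 3. The discrete case

Suppose now that the $X_i$ are independent with probabilities $\pi_i(\theta_i)t_i(x_i)\theta_i^{x_i}$ for $x_i=0,1,\dots$, where $t_i(x_i)>0$ and $\theta_i>0$. The loss is $\sum d_i(\theta_i-u_i)^2/\theta_i^{m_i}$, with given positive integers $m_i$. The minimum variance unbiased estimator is $\delta_i^0=t_i(X_i-1)/t_i(X_i)$, where $t_i(-1)=0$.

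We compare it with $\delta_i=\delta_i^0+\psi_i(X-m_ie_i)$. Here $e_i$ is the $i$th unit vector, and $\psi_i$ is bounded and vanishes when its $i$th argument is negative. Put

$$v_i(x_i)=\frac{t_i(x_i+m_i-1)}{t_i(x_i)},\qquad w_i(x_i)=\frac{t_i(x_i+m_i)}{2t_i(x_i)}.$$

Let $n\geq0$ be an integer, and let $\chi$ vanish when its $i$th argument is negative. A shift of the summation index gives

$$\theta_i^{-n}E_\theta\,\chi(X-ne_i)=E_\theta\bigl[\chi(X)\,t_i(X_i+n)/t_i(X_i)\bigr]$$

whenever either side converges absolutely. Apply this with $n=m_i$ to $\psi_i^2$ and to $\delta_i^0(x_i+m_i)\psi_i(x)$, and with $n=m_i-1$ to $\psi_i(x-e_i)$. The left sides converge because $\psi_i$ is bounded and $E_\theta\delta_i^0=\theta_i$. The result is the identity of Hwang [9],

$$R(\theta,\delta)=R(\theta,\delta^0)+2E_\theta U(X), \tag{3.1}$$

where

$$U(x)=\sum_i d_iv_i\,[\psi_i(x)-\psi_i(x-e_i)]+\sum_i d_iw_i\psi_i^2(x).$$

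**THEOREM 2.** *Let $h_i(x_i)=\sum_{j=0}^{x_i}1/v_i(j)$ and $M=b_0+\sum_i b_ih_i(x_i)$, where $b_0\ge0$ and $b_1,\dots,b_p>0$. Suppose that $\sum_i w_ih_i^2\le M/2$ for all $x$, and that positive $a_1,\dots,a_p$ satisfy* (ii) *with $\beta=1$. Set $\psi_i=-ca_ih_i/M$, where $0<c<2a_0$. Then, for every $d\in\mathcal D$, $U(x)<0$ for all $x$, and $R(\theta,\delta)<R(\theta,\delta^0)$ whenever the latter is finite.*

**PROOF.** Use the notation of the proof of Theorem 1, with $y_i=h_i(x_i)$, $S=M$, $\beta=1$ and $\tau\equiv c$. Condition (ii) forces $p\ge2$. As a function of $y_i\ge0$ alone, $y_iF$ therefore equals $cy_i/(B+b_iy_i)$ for some $B>0$, and is concave.

The step from $x$ to $x-e_i$ lowers $y_i$ by $1/v_i(x_i)$, bringing it to $0$ if $x_i=0$. The slope of the corresponding chord is at least the slope of the tangent at its right end, so

$$v_i\,[\psi_i(x)-\psi_i(x-e_i)]\le-a_i\,\partial_i(y_iF).$$

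Thus $2U$ is at most the expression for $\Delta$ in (2.4), with $2w_i$ in place of $w_i$. For these weights (i) holds with $K=1$, and so $2U\le-AF(2a_0-c)<0$. Since $|\psi_i|\le ca_i/b_i$, the identity (3.1) applies and gives the risk inequality. ∎

*Example 3.* For Poisson variables with $m_i=b_i=1$, we have $v_i=1$, $h_i=x_i+1$ and $w_ih_i^2=h_i/2$. If (ii) holds with $\beta=1$ and $0<c<2a_0$, then

$$\delta_i=\Bigl(1-\frac{ca_i}{b_0+p-1+\sum_jX_j}\Bigr)X_i$$

dominates $X$ for every $d\in\mathcal D$. Taking all $a_i$ and $d_i$ equal to $1$ gives estimators of the type introduced by Clevenson and Zidek [4].

## References

[1] Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution, *Ann. Math. Statist.*, **41**, 642–645.

[2] Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters, *Ann. Statist.*, **8**, 545–571.

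[3] Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters), *J. Amer. Statist. Ass.*, **70**, 417–427.

[4] Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws, *J. Amer. Statist. Ass.*, **70**, 698–705.

[5] Das Gupta, A. (1986). Simultaneous estimation in the multiparameter gamma distribution under weighted quadratic losses, *Ann. Statist.*, **14**, 206–219.

[6] Ghosh, M. and Auer, R. (1983). Simultaneous estimation of parameters in exponential families, *Ann. Inst. Statist. Math.*, **35**.

[7] Ghosh, M. and Parsian, A. (1980). Admissible and minimax multiparameter estimation in exponential families, *J. Multivariate Anal.*, **10**, 551–564.

[8] Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation, *Ann. Statist.*, **6**, 473–484.

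[9] Hwang, J. T. (1982). Improving upon standard estimators in discrete exponential families with applications to Poisson and negative binomial cases, *Ann. Statist.*, **10**, 857–868.

[10] James, W. and Stein, C. (1961). Estimation with quadratic loss, *Proc. 4th Berkeley Symp. Math. Statist. Prob.*, **1**, 361–379.

[11] Ley, C. and Swan, Y. (2016). Parametric Stein operators and variance bounds, *Braz. J. Probab. Stat.*, **30**, 171–195.

[12] Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity, arXiv:1402.0302.

[13] Ruzhansky, M. and Suragan, D. (2016). Hardy and Rellich inequalities, identities, and sharp remainders on homogeneous groups, arXiv:1603.06239.

[14] Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions, *J. Amer. Statist. Ass.*, **75**, 973–976.

[15] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. 3rd Berkeley Symp. Math. Statist. Prob.*, **1**, 197–206.

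[16] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

[17] Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity, *Bernoulli*, **21**, 574–603.
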